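# A short proof of the necessary conditions for ε-weak local quasi-efficiency in D.C. vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns the multiplier rule of Gadhi and Amrani Zerrifi for ε-weak local quasi-efficient solutions of cone-constrained D.C. vector problems. The decision space is normed, and the image spaces are topological vector spaces ordered by convex cones with nonempty interiors. We prove the full rule by supporting one convex set at the origin. Each conclusion then follows by evaluating the supporting functional at points of that set. We also give a direct proof of the companion sufficient conditions under an added continuity assumption, and show that they can fail without it in infinite dimensions.

**Keywords:** D.C. mappings; ε-weak quasi-efficient solutions; ε-regularized subdifferentials; supporting hyperplane; optimality conditions.

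## 1. Introduction

An optimization problem may have no exact solution, and an algorithm usually stops before it reaches one. Approximate solutions therefore need optimality conditions of their own. The variational principle of Ekeland (1974) suggests allowing an error proportional to the distance from the reference point. The resulting quasi-solutions were studied by Loridan (1982, 1984) for scalar and vector problems.

We consider the problem

$$
(P):\quad \begin{cases} K_Y-\text{Min} & G(x)-H(x)\\ \text{subject to:} & x\in C \ \text{ and }\ G_1(x)-H_1(x)\in -K_Z .\end{cases}
$$

Throughout, $X$ is a real normed space and $C\subset X$ is convex. The spaces $Y$ and $Z$ are real topological vector spaces, and $K_Y\subset Y$, $K_Z\subset Z$ are convex cones that contain the origin and have nonempty interiors. The map $G:X\to Y$ is $K_Y$-convex, and $G_1:X\to Z$ is $K_Z$-convex. When $H:X\to Y$ and $H_1:X\to Z$ are also cone-convex, $(P)$ is a difference-of-convex (D.C.) problem.

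Necessary conditions for such problems extend the scalar inclusion $\partial H(\bar x)\subset\partial G(\bar x)$ (see Hiriart-Urruty, 1989). Guo and Li (2014) treated a constant error $\varepsilon$ by means of a theorem of the alternative, and Shafie and Bozorgnia (2019) revisited their results with the same method. For a scalar objective on $\mathbb R^d$, Dolgopolik (2021, Section 4.2) linearized the subtracted maps and applied convex optimality conditions to the resulting problem. Gadhi and Amrani Zerrifi (2025, Theorem 1) then established a multiplier rule for the error $\varepsilon\|x-\bar x\|$. Theirs is the only proof of that rule known to us. It verifies four properties of an auxiliary open set and separates that set from the origin. It then recovers the conclusions by sending two parameters to $0$ and to $+\infty$.

Can the conclusions be read off directly from the separating functional? They can, if the set is chosen to contain every point at which the functional has to be evaluated. We use a convex set that contains both the ordering cone and the values on $C$ of a convex majorant of the data. One chain of inequalities shows that the origin lies on its boundary, and the supporting hyperplane theorem does the rest.

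The ingredients are known. The majorant is the one used by Gadhi and Amrani Zerrifi (2025). Adding the ordering cone to the image of a convex map is the classical device behind convex multiplier rules (Fan, Glicksberg and Hoffman, 1957; Luenberger, 1969, Chapter 8). The passage from a local D.C. solution to a global property of the linearized problem appears, for instance, in Dolgopolik (2021). Our contribution is the shorter argument obtained by combining them.

Section 2 fixes the notation. Section 3 proves the multiplier rule and compares the proof with earlier ones. Section 4, which the main proof does not use, treats sufficient conditions. Section 5 concludes.

## 2. Preliminaries

Let $K$ be a convex cone containing the origin in a real topological vector space $W$ with topological dual $W^*$. We write $v\le w$ when $w-v\in K$, and we put
$$K^*:=\{\lambda\in W^*:\langle\lambda,k\rangle\ge0\ \text{ for all }k\in K\}.$$
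The set $\operatorname{int}K$ is stable under multiplication by positive scalars and under addition of elements of $K$. A map $F:X\to W$ is *$K$-convex* if
$$F(tx_1+(1-t)x_2)\le tF(x_1)+(1-t)F(x_2)\qquad\text{for all }x_1,x_2\in X,\ t\in[0,1].$$

For $\varepsilon\in K$, the *$\varepsilon$-regularized subdifferential* $\partial^r_\varepsilon F(\bar x)$ of a map $F:X\to W$ consists of the continuous linear maps $T:X\to W$ such that
$$F(x)-F(\bar x)-T(x-\bar x)+\varepsilon\|x-\bar x\|\ge0\qquad\text{for all }x\in X.$$
Replacing $\varepsilon\|x-\bar x\|$ by $\varepsilon$ defines $\partial_\varepsilon F(\bar x)$. For $\varepsilon=0$, both sets are written $\partial F(\bar x)$. The same definitions apply to functions with values in $\mathbb R\cup\{+\infty\}$ that are finite at $\bar x$. The indicator function $\delta_C$ equals $0$ on $C$ and $+\infty$ elsewhere.

**Definition 1** *Let $\Omega:=\{x\in C:G_1(x)-H_1(x)\in-K_Z\}$ and $\varepsilon\in K_Y$. A point $\bar x\in\Omega$ is an $\varepsilon$-weak local quasi-efficient solution of $(P)$ if it has a neighborhood $U$ such that*
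$$\varphi(x):=(G-H)(x)-(G-H)(\bar x)+\varepsilon\|x-\bar x\|\notin-\operatorname{int}K_Y\qquad\text{for all }x\in U\cap\Omega. \tag{1}$$

The only result quoted in the main proof is the supporting hyperplane theorem. It does not require local convexity.

**Proposition 1** (see Aliprantis and Border, 2006, Theorem 5.67) *Let $A$ be a convex subset of a real topological vector space $W$, with $\operatorname{int}A\ne\emptyset$ and $0\notin\operatorname{int}A$. Then some nonzero $\lambda\in W^*$ is nonnegative on $A$.*

## 3. Necessary optimality conditions

The following is Theorem 1 of Gadhi and Amrani Zerrifi (2025). They also assume that $C$ is closed, that the cones are closed and pointed, and that $H$ and $H_1$ are cone-convex. These assumptions are not needed.

**Theorem 1** *Let $\varepsilon\in K_Y$, and let $\bar x\in\Omega$ be an $\varepsilon$-weak local quasi-efficient solution of $(P)$. For every $T\in\partial^r_\varepsilon H(\bar x)$ and every $T_1\in\partial H_1(\bar x)$, there is a nonzero pair $(y^*,z^*)\in K_Y^*\times K_Z^*$ such that, with $\rho:=\langle y^*,2\varepsilon\rangle$,*
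$$y^*\circ T+z^*\circ T_1\in\partial^r_\rho\,(y^*\circ G+z^*\circ G_1+\delta_C)(\bar x), \tag{2}$$
$$\langle z^*,G_1(\bar x)-H_1(\bar x)\rangle=0. \tag{3}$$

**Proof** Order $Y\times Z$ by $K:=K_Y\times K_Z$. With $\varphi$ as in (1), put $F:=(\varphi,\,G_1-H_1)$ and
$$\Phi(x):=\big(G(x)-G(\bar x)-T(x-\bar x)+2\varepsilon\|x-\bar x\|,\ \ G_1(x)-H_1(\bar x)-T_1(x-\bar x)\big).$$
The assumptions on $T$ and $T_1$ say exactly that $F\le\Phi$, and the feasibility of $\bar x$ gives $\Phi(\bar x)\le0$. The map $\Phi$ is $K$-convex, as a sum of $K$-convex maps. Hence the set
$$A:=\Phi(C)+K=\{w:\ \Phi(x)\le w\ \text{ for some }x\in C\}$$
is convex and contains $K$. In particular, $\operatorname{int}A\neq\emptyset$.

Suppose that $0\in\operatorname{int}A$. Scaling down an element of $\operatorname{int}K$, we find $e\in\operatorname{int}K$ with $-e\in A$, that is, $\Phi(x)\le-e$ for some $x\in C$. For $0<t\le1$, the point $x_t:=tx+(1-t)\bar x\in C$ satisfies
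$$F(x_t)\le\Phi(x_t)\le t\Phi(x)+(1-t)\Phi(\bar x)\le-te. \tag{4}$$
Thus $F(x_t)\in-\operatorname{int}K$, so $x_t\in\Omega$ and $\varphi(x_t)\in-\operatorname{int}K_Y$. For small $t$, this contradicts (1).

By Proposition 1, some nonzero $\lambda=(y^*,z^*)\in Y^*\times Z^*$ is therefore nonnegative on $A$. We evaluate it at points of $A$.

- Since $K\subset A$, we have $y^*\in K_Y^*$ and $z^*\in K_Z^*$.
- Since $\Phi(\bar x)\in A$ and $-\Phi(\bar x)\in K\subset A$, we have $\langle\lambda,\Phi(\bar x)\rangle=0$. This is (3).
- Since $\Phi(C)\subset A$, it follows that $\langle\lambda,\Phi(x)-\Phi(\bar x)\rangle\ge0$ for all $x\in C$. Written out, this reads
$$\langle y^*,G(x)-G(\bar x)\rangle+\langle z^*,G_1(x)-G_1(\bar x)\rangle-(y^*\circ T+z^*\circ T_1)(x-\bar x)+\rho\|x-\bar x\|\ge0,$$
which is (2). ∎

**Remark 1** In our notation, Gadhi and Amrani Zerrifi (2025) separate the origin from $\Phi(C\cap U)+\operatorname{int}K$. The points at which $\lambda$ must be evaluated need not belong to that set, so they have to be reached by limits. With $A$, the proof of openness, both auxiliary parameters and all these limits disappear. Their last step, from $U$ to the whole space, is absorbed in (4).

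The route through a theorem of the alternative is also short, but it first separates two sets in a preliminary lemma and then applies the lemma on $C\cap U$. As carried out for a constant error by Shafie and Bozorgnia (2019, Lemma 4.2 and Theorem 4.3 of the arXiv version), it yields a condition that still involves $\delta_{C\cap U}$ and has no counterpart of (3). To reach Theorem 1 that way, one must modify the linearized system, then derive (3), and then remove $U$. The proof above needs no preliminary lemma, and it obtains the signs, complementarity and the global inequality together from $K\cup\Phi(C)\subset A$.

The next example displays the set $A$ and shows that the factor $2$ in $\rho$ cannot be lowered.

**Example 1** Let $X=Y=Z=C=\mathbb R$, $K_Y=K_Z=\mathbb R_+$, $\varepsilon>0$ and $\bar x=0$. Take $G(x)=-\varepsilon x$, $G_1\equiv-1$ and $H=H_1\equiv0$. Then $\varphi(x)=\varepsilon(|x|-x)\ge0$, so (1) holds. For $T=\varepsilon\in\partial_\varepsilon^rH(0)$ and $T_1=0$, we have
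$$\Phi(x)=\big(2\varepsilon(|x|-x),\,-1\big),\qquad A=[0,+\infty)\times[-1,+\infty).$$
Condition (3) forces $z^*=0$, and hence $y^*>0$. With an arbitrary constant $\rho\ge0$, inclusion (2) says that $\rho|x|\ge2y^*\varepsilon x$ for all $x$. This holds exactly when $\rho\ge2y^*\varepsilon$.

Taking $\varepsilon=0$ in Theorem 1 gives the rule for weak local efficient solutions. Taking $H$, $H_1$, $T$ and $T_1$ equal to zero gives the rule for convex problems. Without the cone constraint, we obtain the following.

**Corollary 1** *Let $\varepsilon\in K_Y$, and suppose that $\bar x\in C$ satisfies (1) with $C$ in place of $\Omega$. For every $T\in\partial_\varepsilon^rH(\bar x)$, there is $y^*\in K_Y^*\setminus\{0\}$ such that*
$$y^*\circ T\in\partial^r_{\langle y^*,2\varepsilon\rangle}(y^*\circ G+\delta_C)(\bar x).$$

**Proof** Apply Theorem 1 with $Z=\mathbb R$, $K_Z=\mathbb R_+$, $G_1\equiv-1$, $H_1\equiv0$ and $T_1=0$. Then $\Omega=C$, and (3) gives $z^*=0$, so $y^*\neq0$. ∎

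## 4. Sufficient optimality conditions

Gadhi and Amrani Zerrifi (2025, Theorem 2) deduce sufficient conditions from a scalar criterion of Dür (2003). For completeness we give a direct proof. It uses the standard transportation of a subgradient from one point to another (Hiriart-Urruty and Lemaréchal, 1993, Chapter XI), and we claim no novelty for this technique. Our statement is narrower than theirs, because we assume that the function $h$ below is continuous. This is automatic when $X$ is finite-dimensional, and Example 2 shows that it cannot be omitted in general.

**Theorem 2** *Let $H$ be $K_Y$-convex and $H_1$ be $K_Z$-convex. Let $\bar x\in\Omega$ and $\varepsilon\in K_Y$, and let $y^*\in K_Y^*\setminus\{0\}$ and $z^*\in K_Z^*$ satisfy (3). Put*
$$g:=y^*\circ G+z^*\circ G_1+\langle y^*,\varepsilon\rangle\|\cdot-\bar x\|,\qquad h:=y^*\circ H+z^*\circ H_1.$$
*Suppose that $h$ is continuous and that, for some $\gamma>0$,*
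$$\partial_\alpha h(\bar x)\subset\partial_\alpha g(\bar x)\qquad\text{for all }\alpha\in[0,\gamma]. \tag{5}$$
*Then $\bar x$ is an $\varepsilon$-weak local quasi-efficient solution of $(P)$.*

**Proof** By continuity, $U:=\{x: h(\bar x)-2h(x)+h(2x-\bar x)<\gamma\}$ is a neighborhood of $\bar x$. Let $x\in U\cap\Omega$. A continuous convex function has a subgradient at every point, so we may choose $u\in\partial h(x)$. With $\alpha:=h(\bar x)-h(x)+u(x-\bar x)$, we have
$$h(v)\ge h(x)+u(v-x)=h(\bar x)+u(v-\bar x)-\alpha\qquad\text{for all }v\in X.$$
Taking $v=\bar x$ gives $\alpha\ge0$, so $u\in\partial_\alpha h(\bar x)$. Taking $v=2x-\bar x$ gives $u(x-\bar x)\le h(2x-\bar x)-h(x)$, so $\alpha<\gamma$. By (5),
$$g(x)-g(\bar x)\ge u(x-\bar x)-\alpha=h(x)-h(\bar x).$$
Using (3) and the feasibility of $x$, we obtain
$$\langle y^*,\varphi(x)\rangle\ge-\langle z^*,G_1(x)-H_1(x)\rangle\ge0.$$
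A nonzero element of $K_Y^*$ is strictly negative on $-\operatorname{int}K_Y$, so (1) holds. ∎

**Example 2** Let $X$ be infinite-dimensional, and let $H$ be a discontinuous linear functional on $X$. Take $C=X$, $Y=Z=\mathbb R$, $K_Y=K_Z=\mathbb R_+$, $G=G_1=H_1\equiv0$, $\bar x=0$, $y^*=1$ and $z^*=0$. If $u\in\partial_\alpha H(0)$, then the linear functional $H-u$ is bounded below. Hence $H=u$, which is impossible because $u$ is continuous. Thus $\partial_\alpha h(0)=\emptyset$ for all $\alpha\ge0$, and both (3) and (5) hold. However, (1) fails for every $\varepsilon\ge0$, since the bound $H(x)\le\varepsilon\|x\|$ near $0$ would make $H$ continuous.

## 5. Conclusion

The multiplier rule of Gadhi and Amrani Zerrifi follows from one geometric fact: at an $\varepsilon$-weak local quasi-efficient solution, the origin is a boundary point of the convex set $\Phi(C)+K$. Every nonzero continuous linear functional that is nonnegative on this set is a multiplier. The argument relies on the ordering cones having nonempty interiors. Constraint cones with empty interior, such as those describing equality constraints, are not covered and would need a different support theorem.
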